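# A Note on Sparsely Convex Confidence Regions and the Wald Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald ellipsoid is the smallest set with prescribed Gaussian coverage. We ask how closely an $s$-sparsely convex region in $\mathbb R^d$ can approach its volume. For every covariance matrix, the excess log-volume per coordinate is shown to be a Kullback–Leibler distance to the Gaussian laws whose precision matrix has small factor width, up to a vanishing error and a factor of order $\log d$ in the sparsity. For well-conditioned stationary sequences the excess vanishes if and only if $s/\log d\to\infty$. For a randomly rotated covariance, no region with $s=o(d)$ improves on a Euclidean ball to first order, and convexity is the obstruction. For independent coordinates and $\log d\ll s\le\sqrt d$, the optimal excess is $(\log d)/s$ up to the square root of a logarithm, whereas products of balls only reach $\sqrt{(\log d)/s}$.

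## 1. Introduction

Correlation between estimators makes it possible to shrink a joint confidence region. The Wald ellipsoid takes full advantage of this, and its volume is proportional to $(\det\Sigma)^{1/2}$. In high dimensions, the central limit theorem of Chernozhukov, Chetverikov and Kato (2017) suggests working instead with $s$-sparsely convex sets, that is, intersections of convex constraints on at most $s$ coordinates each. Chernozhukov and Koike (2026) study Gaussian approximation for intersections of projected balls of growing rank. Klaassen (2021) found that products of $s$-dimensional $\ell_p$-balls are exponentially smaller than the hypercube. In the simulations of that note correlation is a handicap, and the coordinates are permuted to weaken it.

This raises the question of which correlations a sparsely convex region can exploit, and how large $s$ has to be before the ellipsoid is matched. We answer it for an arbitrary covariance matrix in terms of factor width, a notion due to Boman et al. (2005). We have not found this comparison in the literature. The closest results concern the approximation of polytopes (Dey, Molinaro and Wang, 2015) and of the positive semidefinite cone (Blekherman et al., 2020) by sparse constraints. They measure distances and involve neither coverage nor volume.

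Several ideas are borrowed. Our regions are sparse relatives of the random polytopes of Nazarov (2003), which De, Nadimpalli and Servedio (2023) used to approximate the ball, and of the random Boolean formulas of Talagrand (1996). One lower bound cuts a Gaussian supremum into well-concentrated pieces, as in De et al. (2024). The other branches on violated constraints, as Hirsch (1998) does for formulas with many solutions.

## 2. Notation

Fix $\alpha\in(0,\frac12)$ and let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$. The dimension $d$ is always assumed to be sufficiently large. We write $V$ for volume, $Z$ for a standard normal variable and $z_\alpha>0$ for its $(1-\alpha)$-quantile.

A vector is $k$-sparse if it has at most $k$ non-zero entries. We set $\|u\|_\Sigma:=(u^T\Sigma u)^{1/2}$, and $M\preceq_k\Sigma$ means that $u^TMu\le u^T\Sigma u$ for all $k$-sparse $u$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\Sigma_{IJ}$ is the submatrix with rows $I$ and columns $J$.

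Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. We say that $\Sigma$ has *bounded spectrum* if its extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ stay in a fixed compact subset of $(0,\infty)$. Where this is assumed, constants may also depend on that subset. Finally, $a\ll b$ means $a/b\to0$, and
$$\omega(\varepsilon):=\varepsilon\sqrt{\log(e/\varepsilon)},\qquad 0<\varepsilon\le 1 .$$

For a bounded set $T\subset\mathbb R^d$, put $F(x)=\sup_{u\in T}\langle u,x\rangle$ and $\sigma=\sup_{u\in T}\|u\|_\Sigma$. We use the following facts. The first three can be found in Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

* **Concentration.** $P(\pm(F(X)-\mathbb EF(X))>t\sigma)\le e^{-t^2/2}$. In particular, $P(F(X)\le1)\ge p$ implies $\mathbb EF(X)\le1+\sigma\sqrt{2\log(1/p)}$.
* **Sudakov minoration.** $T$ contains a $\rho$-net for $\|\cdot\|_\Sigma$ with at most $\exp(C(\mathbb EF(X)/\rho)^2)$ points.
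* **Sudakov–Fernique.** If $Y\sim\mathcal N(0,M)$ and $\|u-v\|_M\le\|u-v\|_\Sigma$ for all $u,v\in T$, then $\mathbb EF(Y)\le\mathbb EF(X)$.
* **Gaussian correlation** (Royen, 2014). For finitely many closed convex sets $K_j=-K_j$, one has $P(X\in\bigcap_jK_j)\ge\prod_jP(X\in K_j)$.

## 3. Main Results

**Definition 3.1.** A set $A\subset\mathbb R^d$ is *$s$-local* if it is a finite intersection of Borel sets $A^{(q)}$ such that membership in $A^{(q)}$ is determined by the coordinates in a set $J_q$ with $|J_q|\le s$. It is *$s$-sparsely convex* if the $A^{(q)}$ can also be chosen convex.

Let $W$ be the ellipsoid $\{x:x^T\Sigma^{-1}x\le t\}$ with $P(X\in W)=1-\alpha$. By the Neyman–Pearson lemma, no set with this coverage is smaller. We measure a region by its excess log-volume per coordinate. By Stirling's formula and $t=d+O(\sqrt d)$, this is
$$\Delta(A):=\frac1d\log\frac{V(A)}{V(W)}=\frac1d\log\frac{V(A)}{(2\pi e)^{d/2}(\det\Sigma)^{1/2}}+O(d^{-1/2}).\tag{3.1}$$
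The quantity of interest is
$$\Delta_s:=\inf\{\Delta(A):A\text{ is $s$-sparsely convex},\ P(X\in A)\ge1-\alpha\}.$$
The same infimum over $s$-local sets is denoted by $\Delta_s^{\rm loc}$, so that $0\le\Delta_s^{\rm loc}\le\Delta_s$.

**Definition 3.2.** The cone $\mathcal F_k$ of matrices of *factor width* at most $k$ consists of the finite sums $\sum_iu_iu_i^T$ with $k$-sparse $u_i$. Put
$$D_k:=\inf_{\Theta\in\mathcal F_k,\ \Theta\succ0}\ \frac1{2d}\Big(\operatorname{tr}(\Theta\Sigma)-d-\log\det(\Theta\Sigma)\Big).$$

The expression being minimized is $d^{-1}\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Theta^{-1}))$. Our first theorem says that this convex program governs the optimal volume. It needs no assumption on the eigenvalues.

**Theorem 1.** *For every $\Sigma\succ0$ and all integers $s,k\ge1$, the following hold.*

*(a) $\ \Delta_s\ge D_{2s}-C/\sqrt{\log d}$.*

*(b) If $s\ge Ck\log d$, then $\ \Delta_s\le D_k+C\,\omega\big(\tfrac{k\log d}{s}\big)+C/\sqrt{\log d}$.*

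Let $s^*(\eta)$ and $k^*(\eta)$ be the least indices with $\Delta_s\le\eta$ and $D_k\le\eta$, respectively. For fixed $\eta>0$ and large $d$, Theorem 1 gives, uniformly in $\Sigma$,
$$\tfrac12\,k^*(2\eta)\le s^*(\eta)\le C_\eta\,k^*(\eta/2)\log d .$$
Section 4 shows that neither side can be improved in order.

The proof uses two lemmas. The first is an analogue of the duality behind covariance selection (Dempster, 1972).

**Lemma 1.** *The infimum $D_k$ is attained at some $\Theta$ with $\operatorname{tr}(\Theta\Sigma)=d$, and*
$$D_k=\max\Big\{\frac1{2d}\log\frac{\det M}{\det\Sigma}:\ M\succ0,\ M\preceq_k\Sigma\Big\}.$$

*Proof.* For admissible $\Theta$ and $M$ we have $\operatorname{tr}(\Theta\Sigma)-d\ge\operatorname{tr}(\Theta M)-d\ge\log\det(\Theta M)$. This proves "$\ge$".

Admissible matrices $M$ have bounded diagonal, so a maximizer $M$ exists. The constraints $M_{JJ}\preceq\Sigma_{JJ}$, $|J|\le k$, hold strictly at $\Sigma/2$. The Karush–Kuhn–Tucker conditions therefore give matrices $\Theta_J\succeq0$ supported on $J\times J$ with $M^{-1}=\sum_J\Theta_J$ and $\operatorname{tr}(\Theta_J(\Sigma-M))=0$. Hence $\Theta=M^{-1}$ lies in $\mathcal F_k$, satisfies $\operatorname{tr}(\Theta\Sigma)=d$, and gives equality. ∎

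The second lemma replaces an ellipsoid by a polytope whose inequalities have few terms.

**Lemma 2.** *Let $G$ be standard Gaussian in $\mathbb R^n$ with $n\le d$. Let $S=\sum_{i=1}^Nw_ia_ia_i^T\succ0$, where $N\le d^2$, $\|a_i\|_2\le1$ and $(w_i)$ is a probability vector. Let $m$ be an integer with $\varepsilon:=(\log d)/m\le c$, and suppose $\|S\|_F\le c$. Then there is a polytope $B\subset\mathbb R^n$, each of whose defining inequalities involves at most $m$ of the forms $\langle a_i,z\rangle$, such that $P(G\in B)\ge1-\alpha/2$ and*
$$V(B)\le6\,(2\pi e)^{d/2}\det(dS)^{-1/2}\exp\big(Cd\,(\omega(\varepsilon)+\|S\|_F)\big).$$

*Proof.* Put $\beta=\alpha/12$, $R=2\sqrt{\log(e/\varepsilon)}\ge2$ and $Q(z)=z^TSz$.

*Step 1: writing a square as an exponential moment.* Let $\xi$ have density $2(R-x)/R^2$ on $[0,R]$. Direct integration gives
$$\psi(t):=\mathbb E\,e^{(|t|-\xi)_+/R}=\begin{cases}1+t^2/R^2,&|t|\le R,\\ 2e^{|t|/R-1},&|t|\ge R.\end{cases}$$
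The function $g(t)=\psi(t)-1-t^2/R^2$ vanishes on $[-R,R]$ and is non-decreasing in $|t|$. Hence
$$0\le\mathbb Eg(\langle a_i,G\rangle)\le2\,\mathbb E\big[e^{|Z|/R-1};|Z|>R\big]\le2e^{-R^2/2}\le C\varepsilon/R^2 .$$
Define $\Psi(z)=\sum_iw_i\psi(\langle a_i,z\rangle)$, so that $\Psi\ge1+Q/R^2$. The variable $Q(G)$ has mean at most $1$ and variance $2\|S\|_F^2$. The inequalities of Chebyshev and Markov now give
$$P(\Psi(G)>b)\le\beta,\qquad b:=1+\frac{1+\eta}{R^2},\qquad\eta:=C(\|S\|_F+\varepsilon).\tag{3.2}$$

*Step 2: the random polytope.* Let $\ell=\lfloor mR/8\rfloor$. A mark $\mu=(i_j,\xi_j)_{j\le\ell}$ consists of independent indices $i_j$ with law $(w_i)$ and independent copies $\xi_j$ of $\xi$. Set
$$y_j(z)=\frac{|\langle a_{i_j},z\rangle|-\xi_j}{R},\qquad h_\mu(z)=\max_{I\subset\{1,\dots,\ell\},\,|I|\le m}\ \sum_{j\in I}y_j(z).$$
Take a Poisson process of pairs $(\mu,\tau)$, $\tau\in\mathbb R$, with intensity $\beta b^{-\ell}P(d\mu)\,e^\tau d\tau$. Let $B$ consist of all $z$ such that $h_\mu(z)\le\tau$ for every point of the process and
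$$\max_i\langle a_i,z\rangle^2\le t_1:=2\log(2N/\beta).\tag{3.3}$$
Each constraint bounds a sum of at most $m$ terms $|\langle a_i,z\rangle|$. There are only finitely many such sums, so $B$ is a (possibly empty) polytope of the required form.

The number of points with $h_\mu(z)>\tau$ is Poisson with mean $\Lambda(z)=\beta b^{-\ell}\,\mathbb Ee^{h_\mu(z)}$. Since $h_\mu\le\sum_j(y_j)_+$, we have $\Lambda\le\beta(\Psi/b)^\ell$. By (3.2) and a union bound for (3.3), the expected non-coverage of $B$ is at most $3\beta=\alpha/4$.

*Step 3: the volume.* Let $t_0=1+\eta+200R\varepsilon$, which is at most $2$ if $c$ is small. Consider $z$ with $\Psi(z)=1+t_0/R^2$, and note that $Q(z)\le2$. Reweight the law of $\mu$ by the density $\Psi(z)^{-\ell}\prod_je^{(y_j(z))_+}$. Under the new law, the event $y_j(z)>0$ has probability at most
$$\Psi(z)-1+\sum_iw_iP\big(\xi<|\langle a_i,z\rangle|\big)\le\frac2{R^2}+\frac{2\sqrt{Q(z)}}R\le\frac4R .$$
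By Markov's inequality, with reweighted probability at least $\frac12$ at most $m$ of the $y_j(z)$ are positive. In that case $h_\mu(z)=\sum_j(y_j(z))_+$. Using $b\le2$ and $\ell\ge mR/16$, we obtain
$$\Lambda(z)\ge\frac\beta2\Big(1+\frac{200\varepsilon}{Rb}\Big)^\ell\ge\frac\beta2e^{3\varepsilon m}\ge d^2 .$$
If $Q(z)>t_0$, the segment from $0$ to $z$ crosses this level set of $\Psi$. As $\Lambda$ is non-decreasing along rays, such a point $z$ lies in $B$ with probability at most $e^{-d^2}$.

Moreover, $B\subset\{Q\le t_1\}$ with $t_1\le C\log d$, and for every $t$,
$$V(\{Q\le t\})\le e^{dt/2}\int e^{-dQ(z)/2}\,dz\le e^{dt/2}(2\pi)^{d/2}\det(dS)^{-1/2}.$$
It follows that
$$\mathbb EV(B)\le V(\{Q\le t_0\})+e^{-d^2}V(\{Q\le t_1\})\le2e^{dt_0/2}(2\pi)^{d/2}\det(dS)^{-1/2}.$$
The non-coverage exceeds $\alpha/2$ with probability at most $\frac12$, and $V(B)>3\,\mathbb EV(B)$ has probability at most $\frac13$. Some realization avoids both events. ∎

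*Proof of Theorem 1(a).* Let $A$ be $s$-sparsely convex with $P(X\in A)\ge1-\alpha$. Replacing each $A^{(q)}$ by its closure changes $A$ by a null set. We may thus assume that $A$ is an intersection of closed half-spaces with $s$-sparse normals. Each of them has probability at least $1-\alpha>\frac12$, so
$$A=\{x:\langle u,x\rangle\le1\text{ for all }u\in T\}$$
for a set $T\ni0$ of $s$-sparse vectors with $\|u\|_\Sigma\le1/z_\alpha$.

By concentration, $\mathbb E\sup_{u\in T}\langle u,X\rangle\le C$. Sudakov minoration gives a $\rho$-net $u_1,\dots,u_N\in T$ with $\rho=C/\sqrt{\log d}$ and $N\le\sqrt d$. Put
$$T_j=\{u\in T:\|u-u_j\|_\Sigma\le\rho\},\qquad F_j(x)=\sup_{u\in T_j}\langle u-u_j,x\rangle .$$
We have $F_j(X)\le1$ whenever $X\in A$ and $\langle u_j,X\rangle\ge0$. This event has probability at least $\frac12-\alpha$, so $\mathbb EF_j(X)\le1+C\rho$.

Let $M$ be the maximizer in Lemma 1 for $k=2s$, and let $Y\sim\mathcal N(0,M)$. Differences of elements of $T$ are $2s$-sparse, so their $M$-norms are at most their $\Sigma$-norms. Sudakov–Fernique gives $\mathbb EF_j(Y)\le1+C\rho$, and concentration gives $P(F_j(Y)>1+(C+2)\rho)\le e^{-2}<\frac14$. Therefore the symmetric convex set
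$$K_j=\{y:\max(F_j(y),F_j(-y))\le1+(C+2)\rho\}$$
contains $Y$ with probability at least $\frac12$. Since $\|u_j\|_M\le1/z_\alpha$, the slab $K_j'=\{y:|\langle u_j,y\rangle|\le\rho\}$ contains $Y$ with probability at least $c\rho$.

Let $K=\bigcap_j(K_j\cap K_j')$. Then $K\subset(1+(C+3)\rho)A$, and the Gaussian correlation inequality yields
$$P(Y\in K)\ge(c\rho/2)^N\ge2e^{-t},\qquad t:=\sqrt d\log d .$$
The set $\{y:y^TM^{-1}y\le d-2\sqrt{dt}\}$ has probability at most $e^{-t}$ (Laurent and Massart, 2000, Lemma 1). Outside it, the density of $Y$ is at most $(2\pi e)^{-d/2}(\det M)^{-1/2}e^{\sqrt{dt}}$. Consequently,
$$(1+(C+3)\rho)^d\,V(A)\ge V(K)\ge(2\pi e)^{d/2}(\det M)^{1/2}e^{-t-\sqrt{dt}} .$$
The claim follows from (3.1) and Lemma 1. ∎

*Proof of Theorem 1(b).* Let $\Theta$ be the minimizer in Lemma 1. By Carathéodory's theorem, $\Theta=d\sum_{i\le N}w_iu_iu_i^T$ with $N\le d^2$, $w_i\ge0$ and $k$-sparse $u_i$ satisfying $\|u_i\|_\Sigma=1$. The weights sum to one because $\operatorname{tr}(\Theta\Sigma)=d$. Put $a_i=\Sigma^{1/2}u_i$ and $S=\sum_iw_ia_ia_i^T$. Then
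$$\operatorname{tr}S=1,\qquad\det(dS)=e^{-2dD_k}.$$

Common factors may prevent $\|S\|_F$ from being small, so we first remove them greedily. Let $r=\lceil\log d\rceil$. Start with the subspace $L=\{0\}$, and let $\Pi$ denote the orthogonal projection onto $L^\perp$. Suppose that
$$\|\Pi S\Pi\|_F^2=\sum_iw_i(\Pi a_i)^TS(\Pi a_i)>1/r .$$
Since $\|\Pi a_i\|_2\le1$, some unit vector $v=\Pi a_i/\|\Pi a_i\|_2$ then satisfies $v^TSv>1/r$. Adding this $a_i$ to $L$ lowers $\operatorname{tr}(\Pi S)$ by more than $1/r$. After at most $r$ steps we therefore have $\|\Pi S\Pi\|_F\le r^{-1/2}$.

Apply Lemma 2 in $L^\perp$ to the vectors $\Pi a_i$, with $m=\lfloor s/k\rfloor-r\ge s/(2k)$. Call the resulting polytope $B$, and set
$$B'=\{z\in L:\|z\|_2^2\le2r/\alpha\},\qquad A=\Sigma^{1/2}(B\times B').$$
By Markov's inequality for $B'$, the coverage of $A$ is at least $1-\alpha$.

Let $J_0$ be the union of the supports of the selected $u_i$, so that $|J_0|\le rk$. For $z=\Sigma^{-1/2}x$, the component of $z$ in $L$ depends only on $x_{J_0}$. The form $\langle\Pi a_i,z\rangle$ depends only on the coordinates of $x$ in $J_0\cup\operatorname{supp}u_i$. As $(m+r)k\le s$, the set $A$ is $s$-sparsely convex.

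Let $S'$ be the compression of $S$ to $L^\perp$. Fischer's determinant inequality and $S\preceq I$ give $\det(dS)\le d^r\det(dS')$. Also $V(B')\le(8r/\alpha)^{r/2}$. Lemma 2 and (3.1) now yield
$$\Delta(A)\le D_k+C\,\omega\Big(\frac{k\log d}s\Big)+\frac C{\sqrt r}+\frac{Cr\log d}d ,$$
which proves the claim. ∎

If $\Sigma^{-1}$ has bounded factor width, the leading term vanishes and the question becomes one of rates. The next theorem gives the rate.

**Theorem 2.** *Let $\log d\ll s\le\sqrt d$.*

*(a) Suppose $\Sigma$ has bounded spectrum, and put $\kappa=\lambda_{\min}\operatorname{tr}(\Sigma^{-1})/d\ge\lambda_{\min}/\lambda_{\max}$. Then*
$$\Delta_s\ge\Delta_s^{\rm loc}\ge(\kappa-o(1))\,\frac{\log(d/s)}{2s}.$$

*(b) If $\Sigma^{-1}\in\mathcal F_k$ for a fixed $k$, then $\Delta_s\le C\,\omega\big(\tfrac{k\log d}s\big)$.*

*(c) If $\Sigma=I$, then $\Delta_s^{\rm loc}=(1+o(1))\frac{\log(d/s)}{2s}$.*

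*Proof.* (a) The idea is that any region with the required coverage contains, after few coordinates are changed, a random vector of slightly inflated variance.

Fix $\theta\in(0,\frac12)$ and put
$$\delta=(1-\theta)\frac{\log(d/s)}s,\qquad p=P(|Z|\le\theta),\qquad n=\lceil4\delta d^{1-\theta/2}\rceil,\qquad\lambda=\lambda_{\min}.$$
Then $\delta\to0$, $\sqrt d\ll\delta d$ and $n\log d\ll\delta d$. Take the following independent objects:

* a vector $X_0\sim\mathcal N(0,\Sigma-\lambda I)$;
* variables $U_1,\dots,U_d$, each standard normal conditioned on $[-\theta,\theta]$;
* variables $Y_1,\dots,Y_d$, each with density $1+\delta-(\delta/p)1_{[-\theta,\theta]}$ relative to $\mathcal N(0,1)$;
* a set $\Gamma\subset\{1,\dots,d\}$ containing each index independently with probability $\delta/(1+\delta)$.

For $J\subset\{1,\dots,d\}$, let $Y^J$ equal $U$ on $J$ and $Y$ elsewhere, and put $X^J=X_0+\sqrt\lambda\,Y^J$. The vector $Y^\Gamma$ is standard Gaussian, so $X^\Gamma\sim\mathcal N(0,\Sigma)$. Let $A=\bigcap_qA^{(q)}$ be $s$-local with coverage at least $1-\alpha$. All estimates below are uniform in $A$.

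*Step 1: repairing violated constraints.* Condition on $(X_0,U,Y)$ and start with $I=\emptyset$. As long as $X^{\Gamma\cap I}\notin A$, perform the following round. Take the first $q$ with $X^{\Gamma\cap I}\notin A^{(q)}$, reveal $\Gamma\cap(J_q\setminus I)$, and add $J_q$ to $I$. Abort if no new element of $\Gamma$ was found.

After an abort, $X^\Gamma$ agrees on $J_q$ with a point outside $A^{(q)}$, so $X^\Gamma\notin A$. Hence the procedure ends with $X^{\Gamma\cap I}\in A$ with unconditional probability at least $1-\alpha$.

Given the past, a round aborts with probability at least $(1+\delta)^{-s}$, and it finds at most $\delta s$ elements of $\Gamma$ in expectation. The final set thus satisfies
$$\mathbb E|\Gamma\cap I|\le\delta s\,e^{\delta s}=\delta d\,(s/d)^\theta\le n/4 .$$
By Markov's inequality,
$$P\big(X^J\in A\text{ for some }|J|\le n\big)\ge1-\alpha-\tfrac14>\tfrac14 .\tag{3.4}$$

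*Step 2: the repaired point is far out.* Let $Q(x)=x^T\Sigma^{-1}x$. Since $\mathbb EY_1^2\ge1+(1-\theta^2)\delta$,
$$\mathbb EQ(X^\emptyset)\ge d+(1-\theta^2)\kappa\delta d .$$
Write $X_0$ as a linear image of a standard Gaussian vector. Then $Q(X^\emptyset)$ is the quadratic form of an orthogonal projection of rank $d$ in $2d$ independent symmetric variables with bounded fourth moments. Its variance is therefore $O(d)$.

By convexity of $Q$, for all $|J|\le n$,
$$Q(X^J)\ge Q(X^\emptyset)-2n\,\|\sqrt\lambda\,\Sigma^{-1}X^\emptyset\|_\infty\,\|U-Y\|_\infty .$$
The $Y_i$ are centered and uniformly sub-Gaussian, and $\lambda\Sigma^{-1}\preceq I$. Both vectors in the last term thus have uniformly sub-Gaussian coordinates, and that term is $O_P(n\log d)$. With probability tending to one, it follows that $Q(X^J)\ge d+(1-\theta)\kappa\delta d$ for all $|J|\le n$ simultaneously.

Let $A'=A\cap\{Q\ge d+(1-\theta)\kappa\delta d\}$. By (3.4), some deterministic $J$ with $|J|\le n$ satisfies
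$$P(X^J\in A')\ge\tfrac15(d+1)^{-n}=e^{-o(\delta d)} .$$

*Step 3: change of measure.* The density of $Y^J$ relative to $\mathcal N(0,I)$ has second moment at most $p^{-n}(1+\delta^2/p)^d=e^{o(\delta d)}$. The Cauchy–Schwarz inequality gives $P(X\in A')\ge e^{-o(\delta d)}$. On $A'$, the density of $X$ is at most
$$(2\pi e)^{-d/2}(\det\Sigma)^{-1/2}e^{-(1-\theta)\kappa\delta d/2}.$$
By (3.1), $\Delta(A)\ge(1-\theta)\kappa\delta/2-o(\delta)$. As $\theta$ was arbitrary, (a) follows.

(b) Argue as for Theorem 1(b), with $\Theta=\Sigma^{-1}$. Now $S=I/d$, so no factors have to be removed, and Lemma 2 applies with $m=\lfloor s/k\rfloor$. Both $\|S\|_F$ and the error in (3.1) are $O(d^{-1/2})=O(1/s)$.

(c) By (a), only the upper bound remains. Let $\beta=\alpha/4$ and choose $b=1+O(d^{-1/2})$ with $P(\|X\|_2^2>bd)\le\beta$. Take independent standard exponential variables $\tau_{i_1\dots i_s}$, indexed by $\{1,\dots,d\}^s$, and define the $s$-local set
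$$A=\Big\{x:\ \beta\prod_{j=1}^s\frac{x_{i_j}^2}{bd}\le\tau_{i_1\dots i_s}\ \text{ for all }i_1,\dots,i_s\Big\}.$$
A point $x$ lies in $A$ with probability $\exp(-\beta y^s)$, where $y=\|x\|_2^2/(bd)$. The expected non-coverage is thus at most $\alpha/2$.

Define $y_0$ by $\beta sy_0^{s-1}=bd/2$, so that $y_0=1+(1+o(1))\log(d/s)/s$. Convexity gives $\beta y^s\ge\frac{bd}2(y-y_0)$, and integration gives $\mathbb EV(A)\le(2\pi)^{d/2}e^{bdy_0/2}$. As in Lemma 2, some realization has coverage at least $1-\alpha$ and volume at most $3\,\mathbb EV(A)$. Now use (3.1). ∎

## 4. Examples

This section evaluates the bounds for three covariance structures. Let $\bar\lambda=\operatorname{tr}(\Sigma)/d$ and
$$\Delta_{\rm ball}:=\frac12\log\frac{\bar\lambda}{(\det\Sigma)^{1/d}} .$$
For bounded spectrum, this is the excess of the Euclidean ball with coverage $1-\alpha$, up to $o(1)$.

**Corollary 1.**

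*(i) Let $\Sigma$ be the covariance of $d$ consecutive terms of a fixed stationary sequence whose spectral density is bounded away from $0$ and $\infty$. Then $\Delta_s\to0$ if and only if $s\gg\log d$.*

*(ii) Let $d$ be a power of $4$, let $H$ be the orthogonal Walsh–Hadamard matrix, and let $\Sigma=I+\rho H$ for fixed $\rho\in(0,1)$. Then $\Delta_s\to-\frac14\log(1-\rho^2)$ if $\log d\ll s\ll\sqrt d$, and $\Delta_s\to0$ if $s\gg\sqrt d\log d$.*

*(iii) Let $\Sigma=O\Sigma_0O^T$, where $\Sigma_0$ has bounded spectrum and $O$ is a Haar orthogonal matrix on which the region may depend. Then $\Delta_s=\Delta_{\rm ball}+o_P(1)$ if $\log d\ll s\ll d$.*

*Proof.* (i) Let $\sigma_j^2$ be the variance of one term given its $j$ predecessors, so that $\sigma_j\downarrow\sigma_\infty>0$. Following Vecchia (1988), let $\langle u_i,X\rangle$ be the standardized residual of $X_i$ given its $\min(i,k)-1$ predecessors. The matrix $\Theta=\sum_iu_iu_i^T\in\mathcal F_k$ satisfies
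$$\operatorname{tr}(\Theta\Sigma)=d,\qquad\det(\Theta\Sigma)=\prod_i\sigma_{i-1}^2/\sigma^2_{\min(i,k)-1}.$$
Hence $D_k\le\log(\sigma_{k-1}/\sigma_\infty)$, and sufficiency follows from Theorem 1(b).

Conversely, suppose that $s=O(\log d)$ and $\Delta_s\to0$ along a subsequence. Choose $t\to\infty$ with $t\le\log d$ and $t\Delta_s\to0$. Theorem 2(a) gives $\Delta_s\ge\Delta_{\lceil t\log d\rceil}\ge c/t$, a contradiction.

For (ii) and (iii), suppose that $s\gg\log d$ and
$$\max_{|J|\le2s}\|\Sigma_{JJ}-\bar\lambda I\|_2=o(1).\tag{4.1}$$
Taking $M=(\bar\lambda-o(1))I$ in Lemma 1 and $\Theta=I/\bar\lambda$ in Definition 3.2 gives $\Delta_{\rm ball}-o(1)\le D_{2s}\le D_1\le\Delta_{\rm ball}$. Theorem 1 then shows that $\Delta_s=\Delta_{\rm ball}+o(1)$.

In (ii), $H$ has entries $\pm d^{-1/2}$, eigenvalues $\pm1$ and trace zero. So (4.1) holds for $s\ll\sqrt d$, and $\Delta_{\rm ball}=-\frac14\log(1-\rho^2)$. Next, write $H=H_0\otimes H_0$ with $H_0$ symmetric and orthogonal. The vectors $v_{ij}=e_i\otimes H_0e_j$ form an orthonormal basis, and both $v_{ij}$ and $Hv_{ij}=H_0e_i\otimes e_j$ are $\sqrt d$-sparse. As $\Sigma^{-1/2}$ is a linear combination of $I$ and $H$,
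$$\Sigma^{-1}=\sum_{i,j}(\Sigma^{-1/2}v_{ij})(\Sigma^{-1/2}v_{ij})^T\in\mathcal F_{2\sqrt d}.$$
Theorem 1(b) gives the second claim.

In (iii), concentration on the sphere gives $P(|u^T\Sigma u-\bar\lambda|>t)\le2e^{-cdt^2}$ for each fixed unit vector $u$. The unit spheres of the $2s$-dimensional coordinate subspaces have $\frac14$-nets with at most $\binom d{2s}9^{2s}=e^{o(d)}$ points in total. A union bound shows that (4.1) holds in probability. ∎

The barrier in (iii) disappears if the constraints need not be convex.

**Proposition 1.** *If $\Sigma$ has bounded spectrum and $2\le s\le d$, then $\Delta_s^{\rm loc}\le C\sqrt d\,(\log d)/s$.*

*Proof.* Split the coordinates into groups $I_1,\dots,I_n$ of size at most $s/2$, with $n\le Cd/s$. Write $\Omega=\Sigma^{-1}$ and $Q_{ab}(x)=x_{I_a}^T\Omega_{I_aI_b}x_{I_b}$. By the Hanson–Wright inequality (Vershynin, 2018), each of the constraints
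$$Q_{ab}(x)\le\mathbb EQ_{ab}(X)+C\|\Omega_{I_aI_b}\|_F\log d$$
fails at $X$ with probability at most $\alpha/d^2$. Their intersection is $s$-local and has coverage at least $1-\alpha$. We have $\sum_{a,b}\|\Omega_{I_aI_b}\|_F\le n\|\Omega\|_F\le Cn\sqrt d$. Summing the constraints therefore places the intersection inside $\{x:x^T\Omega x\le d+Cn\sqrt d\log d\}$. ∎

**Sharpness of Theorem 1.** For $\Sigma=I$ we have $D_1=0$, but Corollary 1(i) requires $s\gg\log d$. The factor $\log d$ in part (b) is therefore needed.

In part (a), the index $2s$ cannot be replaced by any $k\ll s$. To see this, let $s\gg\log d$ divide $d$. Let $\Sigma$ be block diagonal, with $d/s$ copies of a typical $s\times s$ matrix from Corollary 1(iii) for which $\Delta_{\rm ball}\ge c$. A product of block ellipsoids shows that $\Delta_s\to0$. However, (4.1) holds with $k$ in place of $2s$, so $D_k\ge c-o(1)$.

**Products of balls.** Let $s\gg\log d$ divide $d$, and let $A_p$ be the region of Klaassen (2021), a product of $d/s$ equal $\ell_p$-balls with coverage $1-\alpha$. Under (4.1), a union bound shows that the squared radius of $A_2$ is at most $(\bar\lambda+o(1))s$. Thus $\Delta(A_2)\le\Delta_{\rm ball}+o(1)$. For randomly rotated covariances and $s\ll d$, this simple region is therefore optimal to first order among all $s$-sparsely convex sets.

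For $\Sigma=I$ and $s\le\sqrt d$, it does not attain the optimal rate. Each block has non-coverage of order $s/d$. Moderate deviations for $\chi_s^2$ give the squared radius $s+(2+o(1))\sqrt{s\log(d/s)}$, and hence
$$\Delta(A_p)\ge\Delta(A_2)=(1+o(1))\sqrt{\frac{\log(d/s)}s}.$$
The inequality is the Neyman–Pearson lemma in each block. In contrast, Theorem 2 gives
$$c\,\frac{\log d}s\le\Delta_s\le C\,\frac{\log d}s\sqrt{\log\frac s{\log d}},\tag{4.2}$$
where the upper bound is achieved by overlapping weighted $\ell_1$-cylinders. The matrices $\Sigma=(\rho^{|i-j|})$ simulated by Klaassen (2021) have $\Sigma^{-1}\in\mathcal F_2$, so (4.2) also holds for them, for each fixed $|\rho|<1$.

## 5. Conclusion

A sparsely convex region can exploit the part of the dependence that a precision matrix of comparable factor width can describe, and no more. This determines the sparsity needed to approach the Wald ellipsoid up to a factor of order $\log d$, for every covariance matrix. That sparsity can be logarithmic, about $\sqrt d$, or linear in the dimension.

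The square-root factor between the two sides of (4.2) remains open. By Theorem 2(c), any improvement of the lower bound for $\Sigma=I$ has to use convexity. All statements concern the Gaussian limit with known covariance. We have not studied the error of the normal approximation for growing $s$, and the polytopes of Lemma 2 may have superpolynomially many facets.
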